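# A criterion for weak convergence of the projection algorithm for strong vector equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The relaxed projection algorithm of Huang, Wang and Mao for the strong vector equilibrium problem is studied on an arbitrary closed convex subset of a Hilbert space, without their directedness assumption. The bifunction vanishes on the diagonal, is cone-convex in its second variable and satisfies two closedness conditions. The sets used by the algorithm are assumed to have a common point. At step $m$, the selected set need only be $t_m$ times as distant as the farthest one, and the projection is relaxed by $\lambda_m$. For $\sup\lambda_m<2$ and $\sum\lambda_m=\infty$, we find an explicit condition on the parameters that is necessary and sufficient for weak convergence to a solution on all such problems. For $\lambda_m\equiv1$ and nonincreasing $t_m$, it reads $\liminf t_m\log m>0$. When $\lambda_m$ stays away from $0$ but may approach $2$, the threshold order of $(2-\lambda_m)t_m$ is shown to be $1/\log m$. On boundedly compact sets, $\sum\lambda_m(2-\lambda_m)t_m^2=\infty$ gives norm convergence, which extends the main theorem of [J.-X. Huang, S.-H. Wang, J.-Y. Mao, J. Nonlinear Sci. Appl., **10** (2017), 4337–4351].

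**Keywords:** Vector equilibrium problem, auxiliary problem, remote projections, relaxation, weak convergence.

**2020 MSC:** 49J40, 47J25, 41A65.

## 1. Introduction

Let $X$ be a nonempty closed convex subset of a real Hilbert space $H$, let $C$ be a convex cone in a real vector space $Z$, and let $f:X\times X\to Z$. The strong vector equilibrium problem (SVEP) asks for a point $\bar x\in X$ with

$$f(\bar x,y)\in C,\quad \forall y\in X. \tag{SVEP}$$

For $Z=\mathbb R$ and $C=\mathbb R_+$, this is the equilibrium problem of Blum and Oettli [3].

In 2003, Iusem and Sosa [9] solved the scalar problem in $\mathbb R^n$ by the iteration

$$x_{m+1}=x_m+\lambda_m\big(P_{L_f(y_m)}(x_m)-x_m\big),\qquad L_f(y)=\{x\in X:f(y,x)\in-C\},$$

where $y_m$ indexes a nearly most violated constraint. Wang and Li [13] treated SVEP in $\mathbb R^n$ for cones with interior. In 2017, Huang, Wang and Mao [7, Theorem 4.4] proved convergence in Hilbert space whenever the sets $L_f(y_m)$ have a common point. They assume that $X$ is compact, that $f$ is jointly cone-continuous, that its values satisfy a directedness condition (P4), and that $0<\inf\lambda_m\le\sup\lambda_m\le1$. Every step requires an asymptotically exact global maximization. For scalar problems on noncompact sets there are strongly convergent extragradient methods, such as the recent ones of Dinh et al. [6], but they use a different iteration.

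It is natural to ask how much relaxation, and how crude a choice of $y_m$, the iteration above tolerates once compactness is dropped. The closest results concern *remote projections*. Here one projects, with $\lambda_m\equiv1$, onto a member of a family of convex sets whose distance from $x_m$ is at least $t_m$ times the largest such distance. Weak convergence for $t_m\equiv1$ goes back to Bregman [5].

Borodin and Kopecká [4] proved two exact results in this setting. For symmetric sets, norm convergence is governed by Temlyakov's condition from greedy approximation [12], which holds if $\sum t_m/m=\infty$. For general sets, $\sum t_m^2=\infty$ is necessary and sufficient for *some* weak cluster point to lie in the intersection. For weak convergence of the whole sequence, the sufficient conditions known to us keep $t_m$ away from zero along a subsequence with bounded gaps (see [1, 4]), and we know of no earlier criterion.

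In this paper we give such a criterion for all relaxations with $\sup\lambda_m<2$ and $\sum\lambda_m=\infty$ (Theorem 4.3). For $\lambda_m\equiv1$ it takes the form

$$\liminf_{n\to\infty}\ \sum_{j\ge0}\Big(2^{-j}\sum_{\max\{0,\,n-2^j\}\le k<n}t_k^2\Big)^{1/2}>0 .$$

Under hypotheses (H1)–(H3) below and the common point assumption of [7], the criterion gives weak convergence to a solution of SVEP. Compactness, (P4) and joint continuity are not needed. When the criterion fails, the algorithm can diverge weakly even for a scalar Lipschitz bifunction on a ball. For relaxations approaching $2$, we determine the threshold order, though not a complete criterion (Theorem 4.4). Theorem 4.6 treats boundedly compact sets and contains [7, Theorem 4.4].

## 2. Preliminaries

For a nonempty closed convex set $K\subseteq H$, the metric projection $P_K$ satisfies $\langle P_Kx-z,P_Kx-x\rangle\le0$ for all $z\in K$. We call $K$ *boundedly compact* if its closed bounded subsets are compact. Cones contain $0$. A mapping $h:X\to Z$ is *$C$-convex* if

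$$sh(x)+(1-s)h(x')-h(sx+(1-s)x')\in C,\quad \forall x,x'\in X,\ s\in[0,1].$$

**Lemma 2.1.** *Let $K\subseteq H$ be nonempty, closed and convex. Let $\lambda\ge0$, $d=\operatorname{dist}(x,K)$ and $x^+=x+\lambda(P_Kx-x)$. Then, for every $z\in H$,*

$$\|x^+-z\|^2\le\|x-z\|^2-\lambda(2-\lambda)d^2+2\lambda d\operatorname{dist}(z,K).$$

*Proof.* Expanding the square gives

$$\|x^+-z\|^2=\|x-z\|^2-\lambda(2-\lambda)d^2+2\lambda\langle P_Kx-z,P_Kx-x\rangle .$$

The last inner product is at most $\langle P_Kz-z,P_Kx-x\rangle\le d\operatorname{dist}(z,K)$. □

**Lemma 2.2** ([2, Theorem 5.5])**.** *Let $S\subseteq H$ be nonempty. Suppose that $\{\|x_m-z\|\}$ is nonincreasing for each $z\in S$, and that every weak sequential cluster point of $\{x_m\}$ lies in $S$. Then $\{x_m\}$ converges weakly to a point of $S$.*

**Definition 2.3.** For sequences $\lambda_m\in(0,2]$ and $t_m\in[0,1]$, $m\ge0$, put

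$$\Lambda(k,n)=\sum_{m=k}^{n-1}\lambda_m,\qquad M_j(n)=\sum_{\substack{0\le k<n\\ \Lambda(k,n)\le2^j}}\lambda_kt_k^2,\qquad W_n=\sum_{j\ge0}\big(2^{-j}M_j(n)\big)^{1/2}.$$

We say that condition (W) holds if

$$\liminf_{n\to\infty}W_n>0. \tag{W}$$

Dyadic sums of this shape, counted forward from the initial time, occur in the work of Livshits and Temlyakov [10] on greedy algorithms. Here they are counted backward from each $n$.

## 3. Auxiliary problem

From now on, $X\subseteq H$ is nonempty, closed and convex, and $f$ satisfies:

- **(H1)** $f(x,x)=0$ for every $x\in X$;
- **(H2)** for every $y\in X$, the mapping $f(y,\cdot)$ is $C$-convex and $L_f(y)$ is closed;
- **(H3)** for all $x,z\in X$, the set $\{s\in[0,1]:f(x+s(z-x),z)\in C\}$ is closed.

These follow from assumptions (P1)–(P3) of [7], by [7, Lemma 2.4]. Each $L_f(y)$ is closed and convex and contains $y$. The auxiliary problem of [7, 9] is

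$$\text{find }\ \bar x\in\bigcap_{y\in X}L_f(y). \tag{AP}$$

The next lemma is the argument of [7, Theorems 2.13 and 3.4], under our hypotheses.

**Lemma 3.1.** *If $\bar x\in X$ belongs to $L_f(y)$ for all $y\in X$ in a neighborhood of $\bar x$, then $\bar x$ solves SVEP.*

*Proof.* Let $z\in X$ and $y_s=\bar x+s(z-\bar x)$. By (H1) and (H2), $sf(y_s,z)+(1-s)f(y_s,\bar x)\in C$. For small $s>0$ we have $f(y_s,\bar x)\in-C$, and hence $f(y_s,z)\in C$. Now (H3) gives $f(\bar x,z)\in C$. □

Conversely, any sequence of remote projections onto cones comes from an equilibrium problem.

**Proposition 3.2.** *Let $K_m$ be closed convex cones in $\ell^2$, let $\lambda_m\in(0,2]$ and $\|x_0\|\le1$, and suppose that*

$$x_{m+1}=x_m+\lambda_m(P_{K_m}x_m-x_m),\qquad \operatorname{dist}(x_m,K_m)\ge t_m\sup_k\operatorname{dist}(x_m,K_k).$$

*Let $X$ be the closed unit ball of $\ell^2\oplus\ell^2$, and regard $x_m$ as a vector of the first summand. Then there are points $y_m\in X$ and a Lipschitz bifunction $f:X\times X\to\mathbb R$, satisfying (H1)–(H3) with $C=\mathbb R_+$, such that $0$ solves AP and*

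$$P_{L_f(y_m)}x_m=P_{K_m}x_m,\qquad \operatorname{dist}(x_m,L_f(y_m))\ge t_m\sup_{y\in X}\operatorname{dist}(x_m,L_f(y)).$$

*Moreover, $f(y_m,x_m)\ge t_m\sup_{y\in X}f(y,x_m)$.*

*Proof.* Let $\{y_m\}$ be an orthonormal basis of the second summand, put $\hat K_m=K_m\oplus\ell^2$, and define

$$f(y,x)=\sum_m\big(1-2\|y-y_m\|\big)_+\big(\operatorname{dist}(x,\hat K_m)-\operatorname{dist}(y,\hat K_m)\big).$$

The summands have disjoint supports and a common Lipschitz constant on $X\times X$. So $f$ is Lipschitz, and (H1)–(H3) hold.

Every $L_f(y)$ contains some $X\cap\hat K_m$, and $L_f(y_m)=X\cap\hat K_m$. By Lemma 2.1 with $z=0$, the points $x_m$ and $P_{K_k}x_m$ lie in $X$. Finally, $f(y_m,x_m)=\operatorname{dist}(x_m,K_m)$ and $f(y,x_m)\le\sup_k\operatorname{dist}(x_m,K_k)$ for all $y\in X$. All assertions follow. □

## 4. Algorithm and its convergence

**Algorithm 4.1.** Let $\lambda_m\in(0,2]$, $t_m\in[0,1]$ and $\eta_m\ge0$.

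**Step 0.** Take $x_0\in X$, $\rho_{-1}=0$ and $m=0$.

**Step 1.** Take a finite radius $\rho_m\ge\max\{\rho_{m-1},\|x_m\|\}$ and put

$$X_m=\{y\in X:\|y\|\le\rho_m+1\},\qquad \gamma_m=\sup_{y\in X_m}\operatorname{dist}(x_m,L_f(y)).$$

**Step 2.** Take any $y_m\in X_m$ with

$$d_m:=\operatorname{dist}(x_m,L_f(y_m))\ge t_m(\gamma_m-\eta_m). \tag{4.1}$$

**Step 3.** Put $x_{m+1}=x_m+\lambda_m(P_{L_f(y_m)}x_m-x_m)$, increase $m$ by one, and go to Step 1.

Since $y\in L_f(y)$, the number $\gamma_m$ is finite. Thus Step 2 is possible whenever $t_m<1$, or $\eta_m>0$, or the supremum is attained. If $\lambda_m>1$ the iterates may leave $X$, which is harmless because only distances are used.

A run of the algorithm is called *regular* if

$$\rho_m=\Big\lceil\max_{k\le m}\|x_k\|\Big\rceil\qquad\text{and}\qquad\sum_m\lambda_m(2-\lambda_m)t_m^2\eta_m^2<\infty .$$

As in [7], convergence is proved under the assumption

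$$\bigcap_{m=1}^\infty L_f(y_m)\ne\emptyset, \tag{4.2}$$

which holds in particular when AP has a solution.

The main estimate, (4.3) below, uses an earlier iterate as the comparison point. This device is familiar from the last-iterate analysis of subgradient methods [11, 14].

**Lemma 4.2.** *Consider a run satisfying (4.2).*

(i) *The sequence $\{x_m\}$ is bounded and $\sum\lambda_m(2-\lambda_m)d_m^2<\infty$.*

(ii) *If the run is regular, then $\Gamma=1+\sup_m\gamma_m$ is finite and $\sum\lambda_m(2-\lambda_m)t_m^2\gamma_m^2<\infty$. Moreover, there is $m_0$ such that*

$$\gamma_n^2\le4\gamma_k\,\ell(k,n)\quad(m_0\le k<n),\qquad\text{where }\ \ell(k,n)=\Gamma+\sum_{m=k}^{n-1}\lambda_md_m. \tag{4.3}$$

(iii) *If the run is regular and $\gamma_m\to0$, then $\{x_m\}$ converges weakly to a solution of SVEP.*

*Proof.* (i) Apply Lemma 2.1 with $z$ in the intersection (4.2), and sum over $m\ge1$.

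(ii) The radii are bounded nondecreasing integers, so they are constant from some index $m_0$ on. The function

$$g(x)=\sup_{y\in X_{m_0}}\operatorname{dist}(x,L_f(y))$$

is finite, convex and $1$-Lipschitz, and $\gamma_m=g(x_m)$ for $m\ge m_0$. Hence $\Gamma<\infty$. The series converges because $t_m\gamma_m\le d_m+t_m\eta_m$.

For $m\ge k\ge m_0$ we have $\operatorname{dist}(x_k,L_f(y_m))\le\gamma_k$. Summing Lemma 2.1 with $z=x_k$ gives

$$\|x_n-x_k\|^2\le2\gamma_k\sum_{m=k}^{n-1}\lambda_md_m .$$

Since $\gamma_n^2\le2\gamma_k^2+2\|x_n-x_k\|^2$, we obtain (4.3).

(iii) As $g$ is weakly lower semicontinuous, every weak cluster point lies in $S=\{g=0\}=\bigcap_{y\in X_{m_0}}L_f(y)$. In particular $S\neq\emptyset$. All $y_m$ belong to $X_{m_0}$, so Lemmas 2.1 and 2.2 give weak convergence to some $x^*\in S$. Since $\|x^*\|\le\rho_{m_0}$, Lemma 3.1 applies to $x^*$. □

The following is our main result.

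**Theorem 4.3.** *Suppose that $\sup\lambda_m<2$ and $\sum\lambda_m=\infty$.*

(i) *Under (H1)–(H3), every regular run satisfying (4.2) has $\gamma_n^2W_n\to0$. If (W) holds, the run converges weakly to a solution of SVEP.*

(ii) *If (W) fails, there is a real-valued Lipschitz bifunction on the closed unit ball of $\ell^2$, satisfying (H1)–(H3), for which $0$ solves AP and some regular run with $\eta_m\equiv0$ has no weak limit.*

*Proof of (i).* Fix $N\ge m_0$ and let $n>N$. Partition the indices $N\le k<n$ into

$$S_0=\{k:\Lambda(k,n)\le1\},\qquad S_j=\{k:2^{j-1}<\Lambda(k,n)\le2^j\}\quad(j\ge1).$$

Define nonnegative numbers $D_j,E_j,T_j$ by

$$D_j^2=\sum_{k\in S_j}\lambda_kd_k^2,\qquad E_j^2=\sum_{k\in S_j}\lambda_kt_k^2\gamma_k^2,\qquad T_j^2=\sum_{k\in S_j}\lambda_kt_k^2 .$$

By Lemma 4.2 and $\sup\lambda_m<2$, the $\ell^2$-norms of $(D_j)$ and $(E_j)$ are at most a number $\tau_N$ that does not depend on $n$ and tends to $0$ as $N\to\infty$.

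We have $\sum_{k\in S_i}\lambda_k\le2^i$. By the Cauchy–Schwarz inequality, $\ell(k,n)\le\Gamma+\sum_{i\le j}2^{i/2}D_i$ for $k\in S_j$. Square (4.3), multiply by $\lambda_kt_k^2$, and sum over $S_j$. This gives

$$\gamma_n^2\,2^{-j/2}T_j\le4E_j\Big(2^{-j/2}\Gamma+\sum_{i\le j}2^{(i-j)/2}D_i\Big).$$

Since $\sum_{j\ge0}2^{-j/2}<4$, the Cauchy–Schwarz inequality and Young's convolution inequality yield

$$\gamma_n^2\sum_j2^{-j/2}T_j\le4\tau_N(2\Gamma+4\tau_N). \tag{4.4}$$

The indices $k<N$ contribute at most $2N$ to $M_j(n)$, and they contribute nothing unless $2^j\ge\Lambda(N,n)$. The other indices contribute $\sum_{i\le j}T_i^2$. Therefore

$$W_n\le4\sum_i2^{-i/2}T_i+4\big(2N/\Lambda(N,n)\big)^{1/2}.$$

The last term tends to $0$ as $n\to\infty$. By (4.4),

$$\limsup_{n\to\infty}\gamma_n^2W_n\le16\tau_N(2\Gamma+4\tau_N).$$

Letting $N\to\infty$ gives $\gamma_n^2W_n\to0$. Under (W) we get $\gamma_n\to0$, and Lemma 4.2 (iii) applies. □

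Part (ii) of this theorem and of the next one is proved in Section 5.

**Theorem 4.4.** *Suppose that $\lambda_m\in(0,2]$ and $\inf\lambda_m>0$.*

(i) *If $\liminf(2-\lambda_m)t_m\log m>0$, then under (H1)–(H3) every regular run satisfying (4.2) converges weakly to a solution of SVEP.*

(ii) *If $(2-\lambda_m)t_m\log m\to0$, then the conclusion of Theorem 4.3 (ii) holds.*

*Proof of (i).* Take $\theta>0$ such that $\lambda_k\ge\theta$ and $(2-\lambda_k)t_k\ge\theta/\log k$ for all large $k$. Suppose that $\gamma_n\ge\delta>0$ for infinitely many $n$, and put $\tau=\theta\delta^2/40$. Choose $N\ge\max\{m_0,2\}$ so that the two bounds involving $\theta$ hold for $k\ge N$, and

$$\sum_{k\ge N}\lambda_k(2-\lambda_k)d_k^2\le\tau,\qquad\sum_{k\ge N}\lambda_k(2-\lambda_k)t_k^2\gamma_k^2\le\tau. \tag{4.5}$$

Let $n>N$ satisfy $\gamma_n\ge\delta$. For $N\le k<n$, we have $\gamma_k\ge\delta^2/(4\ell(k,n))$ by (4.3), and also $\lambda_k(2-\lambda_k)t_k^2\ge\theta^3/(2\log^2n)$. The second inequality in (4.5) gives

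$$\ell(N,n)^2\ge\frac{(n-N)\theta^3\delta^4}{32\,\tau\log^2n}.$$

Thus $\ell(N,n)\ge\Gamma n^{1/3}$ if $n$ is large.

Next, $\lambda_kd_k\le2\Gamma$ implies $\ell(k,n)\le3\ell(k+1,n)$, so

$$\log\frac{\ell(k,n)}{\ell(k+1,n)}\le\frac{\lambda_kd_k}{\ell(k+1,n)}\le\frac{3\lambda_kd_k}{\ell(k,n)} .$$

By (4.5) and the Cauchy–Schwarz inequality,

$$\tau\ge\sum_{k=N}^{n-1}(2-\lambda_k)t_k\gamma_k\,\lambda_kd_k\ge\frac{\theta\delta^2}{12\log n}\log\frac{\ell(N,n)}{\Gamma}\ge\frac{\theta\delta^2}{36}.$$

This contradicts the choice of $\tau$. Hence $\gamma_n\to0$, and Lemma 4.2 (iii) applies. □

**Corollary 4.5.**

(a) *If $\sum\lambda_m=\infty$ and $\inf t_m>0$, then (W) holds.*

(b) *If $\lambda_m\equiv1$ and $\{t_m\}$ is nonincreasing, then (W) holds if and only if $\liminf t_m\log m>0$.*

(c) *Let $\lambda_m\equiv1$, and let $t_m=1$ at indices $m_1<m_2<\cdots$ and $t_m=0$ elsewhere. Then (W) holds if $m_{i+1}-m_i=O(\log^2m_i)$, and it fails if $(m_{i+1}-m_i)/\log^2m_i\to\infty$.*

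*Proof.* (a) For large $n$ we have $M_2(n)\ge2\inf_m t_m^2$.

For (b) and (c), observe that if $\sum_{k<n}t_k^2=o(n)$, then the terms of $W_n$ with $2^j>n/2$ have sum $o(1)$.

(b) We have $W_n\ge t_n\log_2n$. Conversely, if $\liminf t_m\log m=0$, then $t_m\to0$, and $W_{2n}\le t_n(1+\log_2n)+o(1)$.

(c) In the first case, there is an integer $L=O(\log^2n)$ such that any $L$ consecutive indices below $n$ include some $m_i$. Then $2^{-j}M_j(n)\ge1/(2L)$ for $2L\le2^j\le n$, which gives (W).

In the second case, take $n=m_i$ and let $L$ be the least gap $m_{l+1}-m_l$ with $m_l\ge n/2$. Then $2^{-j}M_j(n)\le1/L$ for $2^j\le n/2$. Hence $W_n\le L^{-1/2}\log_2n+o(1)\to0$ along these $n$. □

With compactness, a standard Fejér argument works under a much weaker condition.

**Theorem 4.6.** *Assume (H1)–(H3), and consider any run with $\eta_m\to0$.*

(i) *If $X$ is boundedly compact, $\sum\lambda_m(2-\lambda_m)t_m^2=\infty$ and (4.2) holds, then $\{x_m\}$ converges in norm to a solution of SVEP.*

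(ii) *If $\limsup\lambda_mt_m>0$ and SVEP has no solution, then $\{x_m\}$ has no norm limit.*

*Proof.* Suppose that $x_m\to x^*$ and $\gamma_m\to0$ along one subsequence. Then $x^*\in L_f(y)$ for every $y\in\bigcup_mX_m$. Since $\|x^*\|\le\sup\rho_m$, Lemma 3.1 shows that $x^*$ solves SVEP. By Lemma 2.1, $\{\|x_m-x^*\|\}$ is nonincreasing, so the whole sequence converges to $x^*$.

In (i), Lemma 4.2 (i) and (4.1) give $\liminf\gamma_m=0$. Since $\{x_m\}$ is bounded and $\operatorname{dist}(x_m,X)\le\gamma_m$, such a subsequence exists.

In (ii), norm convergence would give $\lambda_md_m\to0$, and then $\liminf\gamma_m=0$ by (4.1). The limit would solve SVEP, a contradiction. □

*Remark* 4.7. Theorem 4.6 contains [7, Theorem 4.4]. In that theorem $X$ is compact, $Z$ is locally convex, $C$ is closed, $f$ is $C$-continuous, $0<\inf\lambda_m\le\sup\lambda_m\le1$, and

$$f(y,x_m)\in f(y_m,x_m)+\varepsilon_me-C,\quad\forall y\in X_m,\qquad\varepsilon_m\to0. \tag{4.6}$$

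If (4.2) holds, or if $\{x_m\}$ converges, then $d_m\to0$. Let $(x_m,y_m)\to(x^*,y^*)$ along a subsequence, and let $\xi$ belong to the dual cone of $C$. The function $\xi\circ f$ is continuous, so $\xi(f(y^*,x^*))\le0$. By (4.6), $\xi(f(y,x^*))\le0$ for all $y\in\bigcup_m X_m$.

Hence $\gamma_m\le\|x_m-x^*\|\to0$ along the subsequence, and compactness gives $\gamma_m\to0$. So these runs satisfy (4.1) with $t_m=1$ and $\eta_m=\gamma_m\to0$.

*Remark* 4.8. The results compare with earlier work as follows.

(i) Theorems 4.3 and 4.4 remove compactness, (P4) and joint continuity from [7], with violations measured by distance. By Corollary 4.5 (c), for $\lambda_m\equiv1$ a global search is needed only once in $O(\log^2m)$ steps, and the other points $y_m\in X_m$ may be arbitrary.

(ii) Weak convergence cannot be replaced by norm convergence. Hundal [8] constructed a hyperplane and a closed convex cone in $\ell^2$, meeting at $0$, whose alternating projections do not converge in norm. Proposition 3.2 turns this example into a run with $\lambda_m=t_m=1$.

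(iii) The convergence proofs apply to any family of closed convex sets with a common point, and the examples of Section 5 consist of half-spaces. Thus (W), with $\lambda_m\equiv1$, is also the exact condition for weak convergence of remote projections in the sense of [4]. For instance, let $t_m=1/(\log m\,\log\log m)$ for large $m$. This gives norm convergence for symmetric sets by [4], but does not ensure even weak convergence for half-spaces.

(iv) For $t_m\equiv1$, the usual condition $\sum\lambda_m(2-\lambda_m)=\infty$ suffices on compact sets but not in general. By Theorem 4.4, the choice $\lambda_m=2-1/\log m$ for large $m$ ensures weak convergence, while $\lambda_m=2-1/(\log m\,\log\log m)$ does not. By the last assertion of Proposition 3.2, the divergent run also obeys the original rule (4.6) with $\varepsilon_m=0$.

## 5. Necessity of the conditions

We construct sequences that pass slowly through mutually orthogonal directions, an idea also found in the examples of [8, 10]. The additional task here is to make the largest violation return to a fixed size infinitely often, while the total loss of norm stays small.

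Work in $\ell^2$. Call a vector *positive* if its coordinates are nonnegative, and call a standard basis vector *fresh* if it has not yet been used. Let $\lambda_m\in(0,2]$ and $s_m\in(0,1]$ be given, and let $x_0$ be a basis vector.

The indices are divided into consecutive intervals called *transfers*. A transfer starts at a nonzero positive vector, whose normalization $u$ is its *direction*. It has a *weight* $b\in(0,\frac1{10}]$ and a *target* $b'\in(0,\frac1{20}]$. The first weight and all targets may be chosen freely. During the transfer,

$$x_m=p_mu+q_mw_m,\qquad p_m>0,\quad q_m\ge0,$$

where $w_m$ is a positive unit vector supported on coordinates introduced in this transfer. At the first index, $q_m=0$ and $w_m$ is a fresh basis vector. Put

$$\nu_m=\max\{bp_m,\ \tfrac b2p_m+b'q_m\},\qquad d_m=s_m\nu_m,\qquad a_m=\lambda_md_m .$$

Start with a pair $(\alpha,\beta)\in\{(b,0),(b/2,b')\}$ for which $\alpha p_m+\beta q_m=\nu_m$. Lower $\beta$ continuously to $-\frac12$, and then lower $\alpha$ to $0$, stopping as soon as $\alpha p_m+\beta q_m=d_m$. There are two cases.

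- If $a_m\alpha<p_m$, the step is *ordinary*. Put $(\alpha_m,\beta_m)=(\alpha,\beta)$.
- Otherwise the step is the *last* one of the transfer. Put $\alpha_m=p_m/a_m$ and $\beta_m=\beta+(\alpha-\alpha_m)p_m/q_m$. The next transfer starts at index $m+1$ with weight $b^+=\max\{b',\beta_m\}$.

In both cases, take a fresh basis vector $e_m$ and set

$$v_m=\alpha_mu+\beta_mw_m-(1-\alpha_m^2-\beta_m^2)^{1/2}e_m,\qquad x_{m+1}=x_m-a_mv_m .$$

**Lemma 5.1.** *The construction is well defined and has the following properties.*

(a) *We have $b'\le b^+\le2b'$, $\|v_m\|=1$, $\langle v_m,x_m\rangle=d_m$ and*

$$\|x_{m+1}\|^2=\|x_m\|^2-\lambda_m(2-\lambda_m)d_m^2 .$$

(b) *For all $m$ and $k$, $\langle v_m,x_k\rangle\le\nu_k$. If a transfer has direction $u$ and weight $b$, then $0\le b\langle u,x_k\rangle\le\nu_k$ for all $k$.*

(c) *Within a transfer, $p_m$ is nonincreasing and $\sum a_m\le4/b$. The sum of $\lambda_ms_m$ over its indices with $\|x_m\|\ge\frac12$ is at most $16/\min\{b,b'\}^2$.*

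*Proof.* (a) We have $\nu_m\le bp_m+b'q_m\le\|x_m\|/8$, and so $a_m\le\|x_m\|/4$.

In an ordinary step with $\beta_m>0$, the starting pair was $(b/2,b')$. Then $\nu_m\le2b'q_m$, and $a_m\beta_m\le4b'^2q_m\le q_m$.

In a last step, $p_m\le a_mb\le2b(bp_m+b'q_m)$, so

$$p_m\le3bb'q_m. \tag{5.1}$$

It follows that $q_m\ge\|x_m\|/2>0$ and $-\frac12\le\beta_m\le b'+3b^2b'\le2b'$. Again $a_m\beta_m\le q_m$.

Thus in every case $\alpha_m^2+\beta_m^2<1$, and $x_{m+1}$ is positive, nonzero and of the required form. The identities follow from $\alpha_mp_m+\beta_mq_m=d_m$.

(b) We first show that, for $m$ and $k$ in the same transfer,

$$\alpha_mp_k+(\beta_m)_+q_k\le\nu_k. \tag{5.2}$$

This is clear if step $m$ is ordinary or if $\beta_m\le0$. Otherwise $m$ is the last step, and it is enough to prove $p_mq_k\le p_kq_m$. Indeed, that inequality gives $\alpha_mp_k+\beta_mq_k\le\alpha p_k+\beta q_k\le\nu_k$.

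If $2b'p_k>bq_k$, the inequality follows from (5.1). If $2b'p_l\le bq_l$ at an ordinary step $l$, then $\beta_lp_l\le\alpha_lq_l$, because $\beta_l>0$ forces $\alpha_l=b/2$ and $\beta_l\le b'$. Since $p_{l+1}=p_l-a_l\alpha_l$ and $q_{l+1}\ge q_l-a_l\beta_l$, we get $p_{l+1}/q_{l+1}\le p_l/q_l$. So if $2b'p_k\le bq_k$, the ratio $p_l/q_l$ is nonincreasing from $k$ to $m$. This proves (5.2).

By positivity, (5.2) gives $\langle v_m,x_k\rangle\le\nu_k$ within one transfer. It also gives $b^+q_k\le\nu_k$. Let $u^+$ be the direction of the next transfer.

- If $k$ is in the present transfer and $m$ is in the next, then $\langle v_m,x_k\rangle\le b^+\langle u^+,x_k\rangle\le b^+q_k\le\nu_k$.
- If $m$ is in the present transfer and $k$ is in the next, then $\langle v_m,x_k\rangle=p_k\langle v_m,u^+\rangle\le b^+p_k\le\nu_k$.
- Vectors from distinct nonadjacent transfers have disjoint supports.

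This proves the first assertion. The second follows from $bp_k\le\nu_k$ and $b^+q_k\le\nu_k$, since a direction is orthogonal to all iterates outside its own transfer and the preceding one.

(c) Clearly $p_m$ is nonincreasing. In an ordinary step, either $\alpha_m\ge b/2$ and $\beta_m\le\frac1{20}$, or $\alpha_m\ge0$ and $\beta_m=-\frac12$. In both cases $3p_m/b-2q_m$ decreases by at least $a_m$. This quantity lies in $[-2,3/b]$, and the last step has $a_m\le\frac14$. Hence $\sum a_m\le4/b$.

If $\|x_m\|\ge\frac12$, then $\nu_m\ge\min\{b,b'\}/4$. Since $a_m=\lambda_ms_m\nu_m$, the last assertion follows. □

**Lemma 5.2.** *Suppose that $s_m\ge t_m$ and $\|x_m\|\ge\frac12$ for all $m$, and that infinitely many transfers have weight at least $\frac1{40}$. Then the conclusion of Theorem 4.3 (ii) holds.*

*Proof.* Put $\epsilon=\frac1{40}$. Select infinitely many transfers of weight at least $\epsilon$, with at least two other transfers between any two of them. Their directions $u_1,u_2,\dots$ have disjoint supports. Adjoin a unit vector $z$ orthogonal to $\ell^2$. For finitely supported $x$, put

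$$Tx=x+\sum_i\langle x,u_i\rangle\big((\sqrt{1-\epsilon}-1)u_i+\sqrt\epsilon\,z\big).$$

Then

$$\langle Tx,Tx'\rangle=\langle x,x'\rangle+\epsilon\sum_{i\ne l}\langle x,u_i\rangle\langle x',u_l\rangle. \tag{5.3}$$

The vectors $v_m$ and $x_m$ of a given transfer are orthogonal to all the $u_i$, with at most one exception. Hence $\|Tv_m\|=1$, $\|Tx_m\|=\|x_m\|$ and $\langle Tv_m,Tx_m\rangle=d_m$.

Take $x=v_m$ and $x'=x_k$ in (5.3). If the sum is nonzero, it has a single nonzero term, and $m$ and $k$ lie in distinct nonadjacent transfers. In that case $\langle v_m,x_k\rangle=0$, and $\langle Tv_m,Tx_k\rangle\le\epsilon\langle x_k,u_l\rangle$ for some $l$. In either case, Lemma 5.1 (b) gives $\langle Tv_m,Tx_k\rangle\le\nu_k$.

So $\{Tx_m\}$ and the half-spaces $K_m=\{x:\langle Tv_m,x\rangle\le0\}$ satisfy the hypotheses of Proposition 3.2. We obtain a run of Algorithm 4.1 on the unit ball, with $X_m=X$ and $\eta_m=0$.

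At the start of each selected transfer, $\langle Tx_m,z\rangle\ge\sqrt\epsilon/2$. At the start of the following transfer, $\langle Tx_m,z\rangle=0$. Therefore the run has no weak limit. □

Call $\lambda_m(2-\lambda_m)d_m^2$ the *loss* of step $m$. In both proofs below, the total loss is shown to be at most $\frac34$. The estimate for steps $0,\dots,m$ uses the bound $\|x_k\|\ge\frac12$ only for $k\le m$. By Lemma 5.1 (a), this bound therefore holds for all $k$ by induction, and we use it freely.

*Proof of Theorem 4.3 (ii).* Let $\{\delta_i\}_{i\ge1}$ be a decreasing positive sequence with $\sum\delta_i^{1/3}$ smaller than a sufficiently small absolute constant. The letter $c$ denotes absolute constants. The proof has three steps.

**(I) The schedule.** We choose $0=n_0<n_1<\cdots$ with $W_{n_i}\le\delta_i$, which is possible because (W) fails. For a fixed $i$, write $n=n_i$ and $\delta=\delta_i$, and put

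$$\omega_j=\delta2^{-j/2}+\sum_{l\ge0}2^{-|l-j|/2}\big(2^{-l}M_l(n)\big)^{1/2},\qquad G_j=(2^j\omega_j)^{-1/2}.$$

Then

$$\sum_j\omega_j\le10\delta,\qquad M_j(n)\le2^j\omega_j^2,\qquad 2^{-1/2}\le\frac{\omega_{j+1}}{\omega_j}\le2^{1/2}.$$

Consequently $G_{j+1}<G_j\le2G_{j+1}$ and $G_j\le\delta^{-1/2}2^{-j/4}$.

Let $j_0$ be the least $j$ with $G_j\le\frac1{20}$, and put $R=2^{j_0-1}$. Then $G_{j_0}>\frac1{40}$ and $R=1/(2\omega_{j_0}G_{j_0}^2)\ge1/\delta$.

Define $J$ by $2^J<\Lambda(n_{i-1},n)\le2^{J+1}$. Since $\sum\lambda_m=\infty$, we may take $n_i$ so large that $h_i:=G_J\le\delta_i$. In particular $J>j_0$.

Split the indices $n_{i-1}\le k<n$, in increasing order, into $S_J,S_{J-1},\dots,S_{j_0},F$, where

$$S_J=\{k:\Lambda(k,n)>2^{J-1}\},\qquad F=\{k:\Lambda(k,n)\le R\},$$

and $S_j=\{k:2^{j-1}<\Lambda(k,n)\le2^j\}$ for $j_0\le j<J$. Since $\lambda_k\le2$ and $j_0\ge3$, we have, for $j_0\le j\le J$,

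$$2^{j-2}\le\sum_{S_j}\lambda_k\le2^{j+1},\qquad\sum_{S_j}\lambda_kt_k^2\le2^{j+2}\omega_j^2,\qquad \frac R2\le\sum_F\lambda_k\le R. \tag{5.4}$$

Take $h_1$ as the first weight, and use the following rules.

- On $S_j$, put $s_m=\max\{t_m,2^{10}\omega_j\}$. A transfer starting in $S_j$ has target $G_j$.
- On $F$, put $s_m=\max\{t_m,R^{-2/3}\}$. A transfer starting in $F$ has target $h_{i+1}$.

**(II) The weight returns to $\frac1{40}$.** We claim that every transfer meeting $S_j$ has weight and target at least $G_j/2$. It suffices to check the first such transfer, because each weight is at least the preceding target.

Suppose that the claim holds for $j$. By Lemma 5.1 (c), each transfer meeting $S_j$ contributes at most $64/G_j^2$ to $\sum_{S_j}\lambda_ms_m$. By (5.4), this sum is at least $256/G_j^2$. So $S_j$ meets at least three transfers, and the last of them has weight and target at least $G_j$.

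For $j>j_0$, this proves the claim for $j-1$. For $j=j_0$, it shows that all transfers meeting $F$ have weight and target at least $h_{i+1}$, which starts the induction for $i+1$. For $i=1$, the induction starts by the choice of the first weight.

The last transfer meeting $S_{j_0}$ has weight and target above $\frac1{40}$. It therefore contributes at most $16\cdot40^2\le R^{1/3}/4$ to $\sum_F\lambda_ms_m$, while this sum is at least $R^{1/3}/2$. Hence the next transfer starts in $F$. We call it the $i$-th *descent*. Its weight $b$ exceeds $\frac1{40}$, and its target is $h_{i+1}$.

**(III) The loss.** Suppose that the $i$-th descent contains the index $n=n_i$. On its part in $F$, we have $\sum\lambda_ms_m\ge R^{1/3}/4$ and $\nu_m\ge bp_n$. Since $\sum a_m\le4/b$, it follows that $p_n\le cR^{-1/3}$. Summing over its indices $m\ge n$, we get

$$\sum\lambda_md_m^2\le\frac4b\,(bp_n+h_{i+1})\le c\,\delta_i^{1/3}.$$

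Next consider the indices of $S_j$ that do not belong to the $(i-1)$-th descent. The targets used from that descent on (from the start, if $i=1$) are at most $G_j$. So the current weight is at most $2G_j$, and $\nu_m\le3G_j$. By (5.4), the sum of $\lambda_md_m^2$ over these indices is at most

$$9G_j^2\big(2^{j+2}\omega_j^2+2^{20}\,2^{j+1}\omega_j^2\big)\le c\,\omega_j .$$

Finally, since $\nu_m\le1$,

$$\sum_F\lambda_md_m^2\le M_{j_0}(n)+R^{-1/3}\le\frac{\omega_{j_0}}{G_{j_0}^2}+R^{-1/3}\le c\,\delta_i^{1/3}.$$

Adding these estimates, the total loss is at most $c\sum_i\delta_i^{1/3}\le\frac34$. There are infinitely many descents, so Lemma 5.2 completes the proof. □

*Proof of Theorem 4.4 (ii).* Put

$$s_m=\max\{t_m,1/\log^2(m+3)\},\qquad\psi(n)=\sup_{m\ge n}(2-\lambda_m)s_m .$$

Then $\psi(n)\log n\to0$. Also $\sum\lambda_ms_m=\infty$, so every transfer ends, by Lemma 5.1 (c). In a transfer with $b'\le2b$ we have $\nu_m\le3b$, so the loss of its steps $m\ge n$ is

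$$\sum(2-\lambda_m)s_m\nu_ma_m\le12\psi(n). \tag{5.5}$$

Choose integers $J_i\ge1$ with $\sum_i12(J_i+1)\psi(4^{J_i})\le\frac14$, and put $h_i=2^{-J_i}/20$. Take $h_1$ as the first weight. For $i=1,2,\dots$, use in turn the targets

$$2h_i,\ 4h_i,\ \dots,\ 2^{J_i}h_i=\tfrac1{20},\ \ h_{i+1}.$$

Every transfer then has $b'\le2b$, and infinitely many have weight at least $\frac1{20}$.

In the first transfer of the $i$-th group, $p_m$ starts at a value of at least $\frac12$ and decreases by at most $16h_i^2$ per step. This transfer therefore has at least $4^{J_i}$ steps. By (5.5), each of the next $J_i+1$ transfers loses at most $12\psi(4^{J_i})$. Hence all transfers except the very first lose at most $\frac14$ in total.

The very first transfer loses at most $9nh_1^2+12\psi(n)$, for any $n$. This is at most $\frac14$ if $n$, and then $J_1$, are chosen large enough. Lemma 5.2 completes the proof. □
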